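# Lipschitz Losses Versus Margins for Classes of VC Dimension One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelson showed that for most subsets of $\{-1,1\}^n$ with at least $Cn$ elements, a kernel class with an arbitrary Lipschitz loss does no better, up to a constant, than one with the margin loss. We ask for which VC dimensions this extends to every set. We prove a combinatorial lower bound on the Lipschitz constant $L$ needed to represent a given set exactly in Hilbert space. For VC dimension one the bound is sharp up to a power of $\log(2+L)$, and every such set has a representation with margin $c/(L\log^{7/2}(2+L))$. In particular, the half intervals on $n$ points require $L\ge c\log n/(\log\log n)^{5/2}$. For VC dimension two the gap can be exponential: we construct sets with $L=O(\log n)$ whose best margin is at most $n^{-c}$.

## 1 Introduction

This article asks how much is gained when the margin function of a kernel method is replaced by an arbitrary Lipschitz loss. Following Mendelson [15, 16], we say that a nonempty set $A\subset\{-1,1\}^n$ is *represented* using $\phi:\mathbb R\to\mathbb R$ if there are vectors $x_1,\dots,x_n$ and $(h_a)_{a\in A}$ in the unit ball $B_{\ell_2}$ such that

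$$\phi(\langle h_a,x_j\rangle)=a(j)\qquad\text{for every } a\in A \text{ and } j\le n .$$

Let $L(A)$ be the infimum of the Lipschitz constants of such functions $\phi$. If we instead require that $a(j)\langle h_a,x_j\rangle\ge\gamma>0$ and minimize $1/\gamma$, we obtain the margin complexity $mc(A)$. If we allow only linear $\phi$, we obtain the factorization norm $\gamma_2(A)$ (see [14]). Clearly,

$$L(A)\le mc(A)\le\gamma_2(A)\le\sqrt n .$$

By Corollary 1 of [16], a random set with at least $Cn$ elements satisfies $L(A)\ge c\sqrt n$ with high probability. For a typical set, then, the choice of the loss hardly matters. The concluding remarks of [16] point out that the argument does not reach the sets of bounded VC dimension studied by Ben-David, Eiron and Simon [3], and ask which individual sets can be represented. This leads to the following question.

**Question 1** *For which $d$ are $L(A)$ and $mc(A)$ close for every set of VC dimension at most $d$? In particular, does a Lipschitz loss help for the half intervals $T_n=\{a_0,\dots,a_n\}$, where $a_t(j)=1$ if and only if $j\le t$?*

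Forster, Schmitt, Simon and Suttorp [7] proved that $mc(T_n)=(2/\pi+o(1))\log n$. Their lower bound is spectral, and spectral bounds do not survive a change of loss. For instance, the parity functions on $n=2^k$ points have $mc=\sqrt n$ [6], but $L\le 2k$, because a parity is a function of an integer inner product. The earlier methods known to us give only $L(T_n)\ge c\sqrt{\log n}$. We review them in Section 3.

Our lower bound uses a parameter which counts nested copies of the half intervals.

**Definition 1.** *Let $m\ge2$. Every nonempty set has $m$-depth at least $0$. A set $A$ has $m$-depth at least $r+1$ if it has subsets $A_1,\dots,A_m$, each of $m$-depth at least $r$, such that for every $t<m$ some coordinate takes one value on all of $A_1\cup\dots\cup A_t$ and the opposite value on all of $A_{t+1}\cup\dots\cup A_m$. Let $r_m(A)$ be the largest $r$ for which $A$ has $m$-depth at least $r$, and put*

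$$\sigma(A)=\max_{m\ge2}\sqrt{r_m(A)}\,\log_2 m .$$

Thus $r_2(A)$ is the Littlestone dimension. Since $m^{r_m(A)}\le|A|$, we always have $\sigma(A)\le\log_2|A|$, with equality for $T_n$.

**Theorem 1.** *There is an absolute constant $c>0$ such that every nonempty $A\subset\{-1,1\}^n$ satisfies*

$$L(A)\ge \frac{c\,\sigma(A)}{\log^{5/2}(2+\sigma(A))}.$$

*The same bound holds if a different $L$-Lipschitz loss may be used for each coordinate.*

Together with two constructions, this answers Question 1 up to logarithmic factors.

**Theorem 2.** *There are absolute constants $c,C>0$ for which the following holds.*

1. *If $A$ has VC dimension one, then $\gamma_2(A)\le C\sigma(A)\log(2+\sigma(A))$, and*
$$L(A)\le mc(A)\le\gamma_2(A)\le C\,L(A)\log^{7/2}(2+L(A)).$$
2. *For every large enough $n$ there is a set $A\subset\{-1,1\}^n$, with $|A|\le n$ and VC dimension at most two, such that $L(A)\le C\log n$ and $mc(A)\ge n^c$.*

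The first part does not depend on $n$ or on $|A|$. The gap in the second part is as large as possible up to the constant in the exponent, since $mc(A)\le e^{CL(A)}$ whenever $|A|\ge2$ (see Section 3).

**Corollary 1.** *For all large $n$,*

$$\frac{c\log n}{(\log\log n)^{5/2}}\le L(T_n)\le C\log n .$$

*For all large $k$, the set of linear threshold functions on $\{0,1\}^{2k}$ satisfies $L\ge ck^{3/2}/\log^{5/2}k$.*

Throughout, $c$ and $C$ are positive absolute constants which may vary between occurrences, and $\log$ is the natural logarithm. We write $[m]=\{1,\dots,m\}$ and $|x|$ for the Euclidean norm. The letter $G$ denotes a standard gaussian vector, independent of everything else.

## 2 Proof of Theorem 1

The only consequence of a representation that we use is

$$|\langle h_a-h_{a'},x_j\rangle|\ge 2/L\qquad\text{whenever } a(j)\ne a'(j). \tag{2.1}$$

The idea is to replace a vector $v$ by the wave $e^{i\langle z,v\rangle}$. If $|\langle u,v-v'\rangle|\ge1$, the waves of $v$ and $v'$ are exactly orthogonal with respect to a gaussian measure that has been suitably smeared in the direction $u$. On the other hand, an entropy bound shows that many groups of waves can be aligned with respect to the gaussian measure itself. These two facts become incompatible once we pass to a subfamily on which the smeared measures are nearly the same.

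### 2.1 Mixtures of Waves

For $v\in\mathbb R^d$ let $\chi_v(z)=e^{i\langle z,v\rangle}$, a unit vector in the complex $L_2$ space of the standard gaussian measure. A *mixture on* a finite set $Y\subset\mathbb R^d$ is a convex combination $\rho=\sum_{v\in Y}\nu(v)\,\chi_v\otimes\chi_v$ of the orthogonal projections onto these vectors. Only finitely many waves appear in any argument, and we let $E$ be their span.

Put $S(\rho)=-\operatorname{tr}\rho\log\rho$ and $D(\rho\|\rho')=\operatorname{tr}\rho(\log\rho-\log\rho')$, the latter being $+\infty$ unless the range of $\rho$ lies in that of $\rho'$. We also write $D$ for the relative entropy of probability measures, and $H$ for Shannon entropy.

Waves are the coherent states of quantum optics. The first part of the next lemma is the standard bound on the information they carry (compare [1]), and the second is also standard. Our use of square roots to align mixtures is modelled on the average encoding and local transition arguments of quantum communication complexity [11].

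**Lemma 1.** *Let $\rho$ and $\rho'$ be mixtures on $Y$ and $Y'$.*

1. *If $b>0$ and $|v|^2\le b$ on $Y$, then $S(\rho)\le b+b\log(1+d/b)$.*
2. *$\operatorname{tr}(\rho^{1/2}\rho'^{1/2})\ge\exp(-D(\rho\|\rho')/2)$. In particular, $D(\rho\|\rho')\ge0$.*
3. *Define $K_z\in E$ by $\psi(z)=\langle\psi,K_z\rangle$ for all $\psi\in E$. Then $\|\rho^{1/2}K_z\|=1$ for every $z$, and $z\mapsto\langle\rho^{1/2}K_z,\rho'^{1/2}K_z\rangle$ is a linear combination of the waves $\chi_{v'-v}$ with $v\in Y$, $v'\in Y'$. Moreover, $\mathbb E\|TK_G\|^2=\|T\|_{HS}^2$ for every operator $T$ on $E$.*

**Proof.** (1) By the concavity of $-x\log x$, $S(\rho)$ is at most the entropy of the diagonal of $\rho$ in any orthonormal basis. In the Hermite basis, the squared moduli of the coefficients of $\chi_v$ form the product of the Poisson laws with means $v_1^2,\dots,v_d^2$. Hence the diagonal is a law on $\{0,1,\dots\}^d$ whose expected coordinate sum is at most $b$. Comparison with a product of geometric laws of mean $b/d$ bounds its entropy by $d\log(1+b/d)+b\log(1+d/b)$, and the first term is at most $b$.

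(2) We may assume that $D(\rho\|\rho')<\infty$. Let $(\lambda_k,e_k)$ and $(\lambda'_l,e'_l)$ be the eigenvalues and orthonormal eigenvectors of $\rho$ and $\rho'$. The weights $w_{kl}=\lambda_k|\langle e_k,e'_l\rangle|^2$ sum to one. Summing over the nonzero weights,

$$D(\rho\|\rho')=\sum w_{kl}\log(\lambda_k/\lambda'_l),\qquad \operatorname{tr}(\rho^{1/2}\rho'^{1/2})=\sum w_{kl}\sqrt{\lambda'_l/\lambda_k}.$$

The inequality follows from Jensen's inequality. The trace is at most one by Cauchy–Schwarz, so $D(\rho\|\rho')\ge0$.

(3) We have $\|\rho^{1/2}K_z\|^2=\sum_v\nu(v)|\chi_v(z)|^2=1$. For an orthonormal basis $(e_k)$ of $E$,

$$\langle\rho^{1/2}K_z,\rho'^{1/2}K_z\rangle=\sum_k\overline{(\rho^{1/2}e_k)(z)}\,(\rho'^{1/2}e_k)(z).$$

The range of $\rho^{1/2}$ lies in the span of $\{\chi_v:v\in Y\}$, and similarly for $\rho'$, which gives the second claim. The last one follows by integrating $\|TK_z\|^2=\sum_k|(T^*e_k)(z)|^2$. ∎

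### 2.2 Smoothing

Fix an integer $q\ge3$, and put $\eta=2^{-q}$ and $s=1/(1200q^{3/2})$. Let $\xi$ be a random variable such that $\xi/(2q)$ has density $Z_q^{-1}(\sin x/x)^{2q}$. The characteristic function of $\xi$ is proportional to the $2q$-fold convolution of the indicator of $[-1/(2q),1/(2q)]$, and so it vanishes outside $(-1,1)$. Therefore

$$\mathbb E\,\chi_w(\xi u+G)=0\qquad\text{whenever } |\langle u,w\rangle|\ge1. \tag{2.2}$$

Since $\sin x/x\ge1-x^2/6$, we have $(\sin x/x)^{2q}\ge2/3$ for $|x|\le q^{-1/2}$. Together with $\int(\sin x/x)^2dx=\pi$, this gives $4/(3\sqrt q)\le Z_q\le\pi$. It follows that the density of $\xi$ is at least $1/(10q)$ on $[-1,1]$, and that

$$\Pr(|\xi|>4q)\le Z_q^{-1}\int_{|x|>2}x^{-2q}\,dx\le\eta .$$

For a continuous $\varphi:\mathbb R^d\to[0,1]$ define

$$\Psi_\varphi(u)=\eta+\mathbb E\,1_{\{|\xi|\le4q\}}\,\varphi(\xi u+G).$$

Then

$$\mathbb E\varphi(\xi u+G)\le\Psi_\varphi(u)\le\mathbb E\varphi(\xi u+G)+\eta. \tag{2.3}$$

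The next lemma shows that $\Psi_\varphi(u)$ is not too small, and that it can be recovered from $u+sG$ with a small *relative* error.

**Lemma 2.** *Let $\varphi:\mathbb R^d\to[0,1]$ be continuous.*

1. *For every $u$, $\ \Psi_\varphi(u)\ge \mathbb E\varphi(G)\big/\big(10q\sqrt{1+|u|^2}\big)$.*
2. *There is a continuous $f:\mathbb R^d\to\mathbb R$ such that for every $u$,*
$$\Pr\big(|f(u+sG)-\log\Psi_\varphi(u)|>0.03\big)\le1/4 .$$

**Proof.** (1) By the formula for the density of a shifted gaussian,

$$\tfrac12\mathbb E\big[\varphi(tu+G)+\varphi(-tu+G)\big]=e^{-t^2|u|^2/2}\,\mathbb E\varphi(G)\cosh(t\langle u,G\rangle)\ge e^{-t^2|u|^2/2}\,\mathbb E\varphi(G).$$

Integrate against the symmetric density of $\xi$ over $|t|\le(1+|u|^2)^{-1/2}$, and use $2e^{-1/2}\ge1$.

(2) On the event $|\xi|\le4q$ put $\kappa=\sqrt{1-s^2\xi^2}\ge1/2$, and let

$$\Theta(w)=\eta+\mathbb E\,1_{\{|\xi|\le4q\}}\,\varphi(\xi w+\kappa G).$$

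As $s^2\xi^2+\kappa^2=1$, we have $\Psi_\varphi(u)=\mathbb E\,\Theta(u+sG)$. Differentiating the gaussian density in a unit direction $\theta$ gives

$$\partial_\theta\Theta(w)=\mathbb E\,1_{\{|\xi|\le4q\}}\,\frac{\xi}{\kappa}\langle G,\theta\rangle\,\varphi(\xi w+\kappa G).$$

Split this expectation according to whether $|\langle G,\theta\rangle|\le\sqrt{2q}$. The expectation of $|\langle G,\theta\rangle|$ over the complementary event is at most $e^{-q}\le\eta$. Hence

$$|\partial_\theta\Theta|\le8q\big(\sqrt{2q}\,(\Theta-\eta)+\eta\big)\le12q^{3/2}\,\Theta .$$

Set $f=\log\Theta$. Then $f(u+sG)$ is a $0.01$-Lipschitz function of $G$. Recall that an $\ell$-Lipschitz function $X$ of $G$ satisfies $\operatorname{Var}X\le\ell^2$ and $\mathbb EX\le\log\mathbb Ee^X\le\mathbb EX+\ell^2/2$ (see [4]). Thus $f(u+sG)$ has variance at most $10^{-4}$, and its mean is within $10^{-4}$ of $\log\Psi_\varphi(u)$. Chebyshev's inequality completes the proof. ∎

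### 2.3 Controlling a "Staircase"

The main step concerns a single level of Definition 1.

**Theorem 3.** *Let $Y_1,\dots,Y_m\subset\mathbb R^d$ be finite sets, and let $u_1,\dots,u_m\in\mathbb R^d$ satisfy $|u_t|^2\le\alpha$ and*

$$|\langle u_t,v-v'\rangle|\ge1\qquad\text{whenever } v\in Y_i,\ v'\in Y_{i'},\ i<t<i'.$$

*Let $\rho_i$ be a mixture on $Y_i$, and suppose that some mixture $\rho_*$ satisfies $D(\rho_i\|\rho_*)\le\beta$ for all $i$. Then*

$$\log m\le C\big(1+\beta+\alpha\log^4(2+\alpha)\big).$$

We first reweight the indices so that all large subsets of them look alike. This is a variational form of the familiar density increment argument. Let $p_i$ be the density of $u_i+sG$. For a probability measure $\nu$ on $[m]$, put $\rho_\nu=\sum\nu_i\rho_i$ and $p_\nu=\sum\nu_ip_i$.

**Lemma 3.** *In the setting of Theorem 3, there is a probability measure $\mu$ on $[m]$ with*

$$\max_i\mu_i\le m^{-1}\exp(4\beta+10q\alpha/s^2), \tag{2.4}$$

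*such that whenever $\mu(U)>0$, the conditional measure $\nu=\mu(\cdot\,|\,U)$ satisfies*

$$4D(\rho_\nu\|\rho_\mu)+20q\,D(p_\nu\|p_\mu)\le\log(1/\mu(U)). \tag{2.5}$$

**Proof.** Let $p_*$ be the density of $sG$, and put

$$\Lambda(\nu)=4D(\rho_\nu\|\rho_*)+20q\,D(p_\nu\|p_*).$$

This is a continuous nonnegative function on the simplex. Let $\mu$ maximize $\Lambda+H$. Testing the uniform measure shows that the maximum is at least $\log m$.

For any $\nu$ supported in the support of $\mu$, let $\Delta(\nu)\ge0$ denote the left hand side of (2.5). Then $\Lambda(\nu)=\Delta(\nu)+\sum\nu_i\ell_i$, where

$$\ell_i=4\operatorname{tr}\rho_i(\log\rho_\mu-\log\rho_*)+20q\int p_i\log(p_\mu/p_*).$$

Let $\pi_i=e^{\ell_i}/Z$ be the corresponding probability measure on the support of $\mu$. We obtain

$$\Lambda(\nu)+H(\nu)=\log Z+\Delta(\nu)-D(\nu\|\pi).$$

At $\nu=\mu$ this equals $\log Z-D(\mu\|\pi)$, and at $\nu=\pi$ it is at least $\log Z$. By maximality, $\mu=\pi$, $Z\ge m$, and $\Delta(\nu)\le D(\nu\|\mu)$ for all such $\nu$. The last inequality gives (2.5). Finally, if $\delta_i$ is the point mass at $i$, then $\ell_i\le\Lambda(\delta_i)\le4\beta+20q\alpha/(2s^2)$, which gives (2.4). ∎

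**Proof of Theorem 3.** Let $q\ge3$ be the least integer for which $Q=2^q$ satisfies

$$\sqrt Q>71q\sqrt{1+\alpha}. \tag{2.6}$$

Then $q\le C\log(2+\alpha)$. Take $\mu$ from Lemma 3. It suffices to show that $\max_i\mu_i>1/(4Q)$, because (2.4) then yields $\log m\le\log(4Q)+4\beta+Cq^4\alpha$. Assume, to the contrary, that $\max_i\mu_i\le1/(4Q)$.

*Step 1: each $\Psi_\varphi$ is nearly constant on most indices.* Fix a continuous $\varphi$ with values in $[0,1]$, and put $\tau=1/(32Q)$. Let $t_-$ be the smallest number for which $U_-=\{i:\Psi_\varphi(u_i)\le t_-\}$ has $\mu$-measure at least $\tau$. Let $t_+$ be the largest number for which $U_+=\{i:\Psi_\varphi(u_i)\ge t_+\}$ has $\mu$-measure at least $\tau$. Put $\nu_\pm=\mu(\cdot\,|\,U_\pm)$.

As $\log(1/\tau)\le2q$, (2.5) gives $D(p_{\nu_\pm}\|p_\mu)\le1/10$. By Pinsker's inequality, the probabilities that $p_{\nu_+}$ and $p_{\nu_-}$ assign to any event differ by at most $2/\sqrt{20}<1/2$.

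Suppose that $\log(t_+/t_-)>0.06$, and take $f$ from Lemma 2. The event $\{f>\frac12\log(t_+t_-)\}$ then has probability at least $3/4$ under $p_{\nu_+}$ and at most $1/4$ under $p_{\nu_-}$, which is impossible. Hence $t_+\le1.1\,t_-$.

Put $c(\varphi)=t_+\le2$, and call $i$ *good for* $\varphi$ if

$$c(\varphi)/1.1\le\Psi_\varphi(u_i)\le c(\varphi).$$

The indices that are not good for $\varphi$ have measure less than $2\tau$.

*Step 2: aligning the blocks.* Since the atoms of $\mu$ are small, we can greedily choose disjoint consecutive intervals

$$I_1<I'_1<I_2<\dots<I'_{Q-1}<I_Q$$

in $[m]$, each of measure between $1/(4Q)$ and $1/(2Q)$. Let $R_k$ be the square root of $\rho_\nu$ for $\nu=\mu(\cdot\,|\,I_k)$. For a dyadic interval $J\subset[Q]$ define

$$g_J(z)=\frac1{|J|}\sum_{k\in J}R_kK_z,\qquad \varphi_J=\|g_J\|^2 .$$

By Lemma 1(3), $0\le\varphi_J\le1$. By (2.5) and Lemma 1(2), $\operatorname{tr}(R_k\rho_\mu^{1/2})\ge(4Q)^{-1/8}$. Since $\|\rho_\mu^{1/2}\|_{HS}=1$, it follows that

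$$\mathbb E\varphi_{[Q]}(G)=\Big\|\frac1Q\sum_kR_k\Big\|_{HS}^2\ge(4Q)^{-1/4}.$$

Applying Lemma 2(1) at a good index, we conclude that

$$c(\varphi_{[Q]})\ge\frac{(4Q)^{-1/4}}{10q\sqrt{1+\alpha}}. \tag{2.7}$$

*Step 3: repeated halving.* Let $J$ be a dyadic interval with halves $J_0<J_1$, and let $k=\max J_0$. As $\mu(I'_k)>6\tau$, some $t\in I'_k$ is good for all of $\varphi_J$, $\varphi_{J_0}$ and $\varphi_{J_1}$.

By Lemma 1(3), $\langle g_{J_0},g_{J_1}\rangle$ is a combination of waves $\chi_{v'-v}$ with $v\in Y_i$, $v'\in Y_{i'}$ and $i<t<i'$. By (2.2), its expectation at $\xi u_t+G$ is zero. Since $g_J=(g_{J_0}+g_{J_1})/2$, we get from (2.3) that

$$\mathbb E\varphi_J(\xi u_t+G)=\tfrac14\mathbb E(\varphi_{J_0}+\varphi_{J_1})(\xi u_t+G)\le\tfrac14\big(c(\varphi_{J_0})+c(\varphi_{J_1})\big).$$

Using (2.3) once more,

$$c(\varphi_J)\le0.55\max\{c(\varphi_{J_0}),c(\varphi_{J_1})\}+1.1\,\eta .$$

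Iterating over the $q$ levels gives $c(\varphi_{[Q]})\le2(0.55)^q+3\eta\le5Q^{-3/4}$. Together with (2.7), this contradicts (2.6). ∎

**Proof of Theorem 1.** We may assume that $|A|\ge2$, so that (2.1) forces $L\ge1$. Choose $m$ and $r=r_m(A)\ge1$ with $\sigma=\sigma(A)=\sqrt r\log_2m$, and put $\lambda=\log(2+\sigma)$. We may also assume that $L\le\sigma$.

Unwinding Definition 1 gives elements $a_\omega\in A$ indexed by the words $\omega\in[m]^r$. It also gives, for each word $w$ of length less than $r$ and each $t<m$, a coordinate $j(w,t)$. The elements $a_\omega$ and $a_{\omega'}$ differ on this coordinate whenever $\omega$ extends $wi$, $\omega'$ extends $wi'$ and $i\le t<i'$.

We first treat bounded $m$. Choose $\omega$ uniformly from $\{1,2\}^r$, and let $X=2Lh_{a_\omega}+G$ in the span of all the vectors. The mutual information between $\omega$ and $X$ is at most $2L^2$. Given a prefix $w$ of $\omega$, the number $\langle2Lh_{a_\omega},x_{j(w,1)}\rangle$ lies in one of two known sets, according to the next letter. By (2.1), these sets are at distance at least $4$. The next letter can therefore be recovered from $X$ with error probability less than $0.05$. Fano's inequality and the chain rule give $0.49\,r\le2L^2$, and thus

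$$r\le5L^2. \tag{2.8}$$

This proves the theorem when $m\le m_0$, for any absolute constant $m_0$.

Now let $m>m_0$. At most $2m^r$ vectors are involved. By the Johnson–Lindenstrauss lemma [10], there is a linear map $P$ into $\mathbb R^d$, with $d\le CL^2r\log m\le C\sigma^4$, which changes their inner products and squared norms by at most $1/(2L)$. For a small absolute constant $c_1\le1$, set

$$\alpha=\frac{c_1\log m}{\lambda^4},\qquad b=\frac{9L^2}{4\alpha},\qquad u_{w,t}=\sqrt{\tfrac{2\alpha}3}\,Px_{j(w,t)},\qquad v_\omega=L\sqrt{\tfrac3{2\alpha}}\,Ph_{a_\omega}.$$

Then $|u_{w,t}|^2\le\alpha$ and $|v_\omega|^2\le b$. By (2.1), $|\langle u_{w,t},v_\omega-v_{\omega'}\rangle|\ge1$ for the pairs $\omega,\omega'$ described above.

Let $\rho_w$ be the average of $\chi_{v_\omega}\otimes\chi_{v_\omega}$ over all $\omega$ that extend $w$. As $\alpha\le\sigma$, we have $b\ge1/\sigma$, and Lemma 1(1) gives $S(\rho_\emptyset)\le Cb\lambda$. Moreover,

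$$\frac1m\sum_{i=1}^mD(\rho_{wi}\|\rho_w)=S(\rho_w)-\frac1m\sum_{i=1}^mS(\rho_{wi}).$$

Average this identity over the words of each length, and sum over the $r$ lengths. The right hand side telescopes to $S(\rho_\emptyset)$, so for some $w$ the left hand side is at most $Cb\lambda/r$. By Markov's inequality, at least $m/2$ indices $i$ satisfy $D(\rho_{wi}\|\rho_w)\le2Cb\lambda/r$.

Apply Theorem 3 to these indices, with $\rho_*=\rho_w$ and the vectors $u_{w,t}$ (take $u_{w,m}=0$). Since $\log(2+\alpha)\le\lambda$,

$$\log(m/2)\le C\big(1+b\lambda/r+c_1\log m\big).$$

If $c_1$ is small enough and $m_0$ is large enough, then $\log m\le Cb\lambda/r$. By the definition of $b$, this gives $\sigma^2\le CL^2\lambda^5$, as required. ∎

## 3 Application: Sets of Small VC Dimension

We know of three earlier ways to bound $L(A)$ from below for an individual set.

The first is shattering. Lemma 4 of [16] gives $L(A)\ge c\sqrt{VC(A)}$.

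The second is the bound $L(A)\ge c\sqrt{r_2(A)}$ behind (2.8), for which we claim no novelty. For the margin loss it is the perceptron mistake bound, and [8] has variants for real matrices. For a general loss it follows from the one-way protocol for inner products in [12], together with the fact that the Littlestone dimension bounds one-way communication from below [5].

The third is polynomial approximation, as in [17]. Truncate $\phi$ to take values in $[-1,1]$. If $L\ge1$, Jackson's theorem gives a polynomial of degree at most $CL$ that is within $1/2$ of $\phi$ on $[-1,1]$. Expanding in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $e^{CL}$. Since $\langle h,x\rangle^i=\langle h^{\otimes i},x^{\otimes i}\rangle$, it follows that $mc(A)\le e^{CL(A)}$.

For $T_n$ these methods give lower bounds of order $1$, $\sqrt{\log n}$ and $\log\log n$, respectively. For linear threshold functions on $\{0,1\}^{2k}$ none of them gives more than $Ck$, because there are only $2^{O(k^2)}$ such functions and $mc\le2^k$.

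**Proof of Corollary 1.** We have $\sigma(T_n)=\log_2(n+1)$, and the upper bound follows from [7].

For the second claim, restrict to the points $(x,e_l)$, where $x\in\{0,1\}^k$ and $e_l$ is a standard basis vector of $\mathbb R^k$. There, the threshold functions include $\operatorname{sign}(\theta_l-\sum_i2^ix_i)$ for arbitrary $\theta_1,\dots,\theta_k$. This is a product of $k$ copies of $T_{2^k}$, and its $2^k$-depth is at least $k$. Hence $k^{3/2}\le\sigma\le Ck^2$, and Theorem 1 applies. ∎

The next proof uses the well known tree structure of sets of VC dimension one (see [2]) and the classical dyadic factorization of the triangular matrix, whose factorization norm is of logarithmic order [13].

**Proof of Theorem 2, part 1.** Fix $a^*\in A$ and let $F_j=\{a\in A:a(j)\ne a^*(j)\}$. Any two of these sets are nested or disjoint, since otherwise the two coordinates would be shattered. The nonempty sets $F_j$, the singletons and $A$ itself therefore form a rooted tree under inclusion. As $a(j)=a^*(j)(1-2\cdot1_{F_j}(a))$, it suffices to factor the matrix $1_F(a)$, where $F$ ranges over the vertices of the tree.

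Let $m_k=2^{2^k}$ and $d_k(F)=r_{m_k}(F)$. These numbers do not increase as we move away from the root, and $d_k(A)\le4^{-k}\sigma^2$, where $\sigma=\sigma(A)\ge1$. Let $p$ be the least integer with $2^p>\sigma$, so that $d_p\equiv0$.

Call an edge of the tree *solid* if $d_0,\dots,d_p$ all agree at its two ends. Any two children of a vertex $F$ are separated by a coordinate: either one of them is some $F_j$, or both are singletons. Hence they cannot both have the same $2$-depth as $F$. The solid edges therefore split the tree into descending paths $\mathcal P=(F^1\supset\dots\supset F^\ell)$.

For such a path and $a\in F^1$, let $t(a,\mathcal P)$ be the largest $t$ with $a\in F^t$. We assign $a$ a *type* on $\mathcal P$ as follows.

- If $F^t=\{a\}$, then $d_0=0$ on $\mathcal P$, so $\mathcal P$ is this single vertex. The type is $0$.
- Otherwise $a$ lies in a child $F'$ of $F^t$ which is not on $\mathcal P$. The type is the largest $k$ with $d_k(F')<d_k(F^t)$. Then $k<p$ and $d_{k+1}(F')=d_{k+1}(F^1)$.

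We claim that the elements of type $k$ on $\mathcal P$ have fewer than $m=m_{k+1}$ distinct values of $t(a,\mathcal P)$. Suppose that $t_1<\dots<t_m$ are such values, with corresponding children $F'_1,\dots,F'_m$. For $1\le i<m$, the vertex $F^{t_{i+1}}$ is neither the root nor a singleton, so it is some $F_j$. It contains $F'_{i+1},\dots,F'_m$ and is disjoint from $F'_1,\dots,F'_i$. By Definition 1, $d_{k+1}(F^1)\ge d_{k+1}(F^1)+1$, which is absurd.

Now fix $\mathcal P$ and $k$, put $e=2^{k+1}$, and list these values as $t_1<\dots<t_N$, where $N<2^e$. Let $\iota(t)$ be the least $i$ with $t_i\ge t$, or $N+1$ if there is none. Then $t\le t_i$ if and only if $\iota(t)\in[i]$.

Consider the dyadic subintervals of $[2^e]$ of length less than $2^e$. Each $[i]$ with $i\le N$ is a disjoint union of at most $e$ of them, and each point lies in exactly $e$ of them. Taking indicator vectors and rescaling, we obtain vectors $x(t)$ and $h(t_i)$ with

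$$|x(t)|^2\le1,\qquad |h(t_i)|^2\le4^{k+1},\qquad \langle h(t_i),x(t)\rangle=1_{\{t\le t_i\}}.$$

Place these vectors in mutually orthogonal spaces, one for each pair $(\mathcal P,k)$. For a vertex $F=F^t$ of $\mathcal P$, let $x_F$ be the sum over $k<p$ of the vectors $x(t)$. Let $h_a$ be the sum, over the paths whose first vertex contains $a$, of the vector $h(t(a,\mathcal P))$ in the space of the type of $a$. Then $\langle h_a,x_F\rangle=1_F(a)$ and $|x_F|^2\le p$.

Apart from the final singleton, each path on which $a$ has type $k$ lowers $d_k$ along the branch from the root to $\{a\}$. Therefore

$$|h_a|^2\le4+\sum_{k<p}4^{k+1}d_k(A)\le4+4p\sigma^2 .$$

Thus $\gamma_2(A)\le Cp\sigma\le C\sigma\log(2+\sigma)$. By Theorem 1, $\sigma\le CL(A)\log^{5/2}(2+\sigma)$. In particular $\log(2+\sigma)\le C\log(2+L(A))$, and the remaining inequality follows. ∎

For the second part, we hide parity functions inside a geometric graph with no four-cycles. Tomon [18] showed that the $\gamma_2$ norm of a graph with no four-cycles is of the order of the square root of its degeneracy. The example shows that nothing similar holds for $L$.

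We use the following case of the matrix Chernoff inequality.

**Lemma 4.** *[19] Let $X_i$ be finitely many independent positive semidefinite $n\times n$ random matrices with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i\|\le R$. Then $\Pr(\|\sum X_i\|\ge tR)\le n(3/t)^t$ for every $t\ge3$.*

**Proof of Theorem 2, part 2.** Let $k=\lfloor(\log n)/0.0051\rfloor$. Choose independent uniform points $y_1,\dots,y_n$ (the rows) and $z_1,\dots,z_n$ (the columns) in $\{-1,1\}^k$. Define bipartite graphs $\Gamma\subset\Gamma'$ by the conditions $\langle y_i,z_j\rangle\ge0.1k$ and $\langle y_i,z_j\rangle\ge\theta k$, respectively, where $\theta=0.0995$.

By Stirling's formula, an edge of $\Gamma$ has probability $e^{-(I+o(1))k}$, where

$$I=0.55\log1.1+0.45\log0.9=0.005008\ldots$$

Each degree in $\Gamma$ is therefore binomial, with a mean $\Delta$ that satisfies $e^{k/20000}\le\Delta\le e^{k/10000}$ for large $n$. By Chernoff's inequality, with probability tending to one all these degrees lie in $[\Delta/2,2\Delta]$.

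If a given four-cycle lies in $\Gamma'$, the sum $\Sigma$ of its four inner products is at least $4\theta k$. Since

$$\mathbb Ee^{\theta\Sigma}=(\cosh^4\theta+\sinh^4\theta)^k\le e^{(2\theta^2+\theta^4)k},$$

this has probability at most $e^{-(2\theta^2-\theta^4)k}\le e^{-0.0197k}=o(n^{-3})$. The expected number of four-cycles is thus $o(n)$. Fix points for which the degree bounds hold and $\Gamma'$ has at most $n/2$ four-cycles, and delete one row from each of these cycles. Now $\Gamma'$ has no four-cycle, while $\Gamma$ has at least $n\Delta/4$ edges and all its degrees are at most $2\Delta$.

Let $\ell=\lfloor k/1000\rfloor$, so that $2^\ell>4\Delta^2$ for large $n$. Greedily assign labels $z'_j\in\{0,1\}^\ell$ to the columns, so that columns with a common neighbour in $\Gamma$ get different labels. Assign independent uniform labels $y'_i\in\{0,1\}^\ell$ to the rows. Let $W_{ij}=(-1)^{\langle y'_i,z'_j\rangle}$ on the edges of $\Gamma$, and $W_{ij}=0$ elsewhere.

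The rows $w_i$ of $W$ are independent and satisfy $|w_i|^2\le2\Delta$. By the choice of the column labels, $\sum\mathbb Ew_iw_i^{T}$ is diagonal, with entries at most $2\Delta$. Lemma 4 with $t=k$ shows that we can fix the row labels so that $\|W\|^2\le2\Delta k$.

Consider the integers

$$N_{ij}=2\langle y_i,z_j\rangle+\langle y'_i,z'_j\rangle .$$

Set $a_i(j)=1$ if $N_{ij}$ is even and at least $0.2k$, and $a_i(j)=-1$ otherwise. Let $A$ be the set of the vectors $a_i$. We check the three required properties.

First, $N_{ij}$ is the inner product of $(\sqrt2y_i,y'_i)$ and $(\sqrt2z_j,z'_j)$, whose squared norms are at most $3k$. Every function from $\mathbb Z$ to $\{-1,1\}$ has a $2$-Lipschitz extension to $\mathbb R$. Hence $L(A)\le6k\le C\log n$.

Second, if $a_i(j)=1$ then $\langle y_i,z_j\rangle\ge0.1k-\ell/2\ge\theta k$, so $ij$ is an edge of $\Gamma'$. If three coordinates were shattered, the patterns $(1,1,1)$ and $(1,1,-1)$ would give a four-cycle in $\Gamma'$. Thus the VC dimension of $A$ is at most two.

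Finally, $a_i(j)=W_{ij}$ on every edge of $\Gamma$. For any representation with margin $\gamma$,

$$\gamma\,n\Delta/4\le\sum_{i,j}W_{ij}\langle h_{a_i},x_j\rangle\le n\|W\|\le n\sqrt{2\Delta k}.$$

Therefore $mc(A)\ge\sqrt{\Delta/(32k)}\ge n^c$. ∎

## 4 Concluding Remarks

All our representations are exact, whereas [16] also treats weak ones, in which only $\delta n$ coordinates of each element must be correct. For sets of bounded VC dimension this restriction cannot be avoided. By Haussler's theorem [9], a set of VC dimension $d$ lies within Hamming distance $(1-\delta)n$ of a subset with $N\le(C/(1-\delta))^d$ elements, and that subset is represented with constant $\sqrt N$. For fixed $d$ and $\delta<1$, the optimal constant is therefore bounded independently of $n$.

The logarithmic factors in Theorems 1 and 2 may not be optimal. In particular, we have not decided whether $L(T_n)$ is of order exactly $\log n$. In Theorem 1, a factor $\log^{1/2}(2+\sigma)$ is lost through the dimension in Lemma 1, and the rest is lost in Theorem 3.

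Finally, $\sigma$ does not determine $L$ for general sets. A random set with $Cn$ elements has $\sigma=O(\log n)$, while $L$ is of order $\sqrt n$ by [16]. Theorem 2 shows that margin complexity does not determine $L$ up to polynomial factors either, even in VC dimension two. It remains open to find a combinatorial parameter that does so for these sets.
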